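\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ex}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title[Distances between Stochastic and Quantum Semigroups]{Dimension-Free Distances and Limits of Stochastic and Quantum Semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how the semigroup of stochastic matrices, or of quantum channels, that fixes a full-rank state of a finite system depends on that state. For stochastic matrices, the Hausdorff distance between two such semigroups lies between $D$ and $4D/(1+D)$, where $D$ is the largest $\ell^1$ distance between the two invariant distributions conditioned on a common event. The constants $1$ and $4$ are optimal. For quantum channels, we determine the Hausdorff distance in diamond norm up to an absolute factor, for every pair of full-rank states, commuting or not. These estimates strengthen a recent limit theorem of Cunden, Czartowski, Gramegna and Ligab\`o. Their multiscale hypothesis is necessary for convergence, up to relabelling, and we classify all limits in the quantum case. For Gibbs states we compute the classical distance to the zero-temperature limit exactly, and we show that the quantum distance is comparable to its square root, uniformly in the dimension.
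\end{abstract}

\maketitle

\section{Introduction}

In the resource theory of athermality, a process that consumes no work must leave the thermal state unchanged. On populations this requirement gives rise to thermomajorisation~\cite{HO}. In the presence of coherence it defines the Gibbs-preserving channels~\cite{FOR}. In both cases the admissible maps form a semigroup which is determined by a single state.

Let $\cS^q$ be the semigroup of $n\times n$ stochastic matrices with stationary distribution $q$, and let $\cQ^\rho$ be the semigroup of quantum channels that fix a density matrix $\rho$. These sets depend on $q$ and $\rho$ in a singular way when some of the weights are small, as they are at low temperature. Narasimhachar and Gour~\cite{NG} showed that, for nondegenerate energies, thermomajorisation turns into upper triangular majorisation at zero temperature. Vom Ende and Dirr~\cite{vED} proved continuity of the majorisation polytopes at strictly positive $q$. Cunden, Czartowski, Gramegna and Ligab\`o~\cite[Theorem~3.1]{CCGL} then treated the semigroups themselves. They proved that if the components of $q(\beta)$ separate into blocks of different scales as $\beta\to\infty$, with convergent ratios inside each block, then
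\begin{equation}\label{eq:source}
\cS^{q(\beta)}\longrightarrow\cT^{q^1,\dots,q^k},
\end{equation}
a semigroup of block-upper-triangular matrices.

The convergence in~\eqref{eq:source} is qualitative, and it concerns classical maps in fixed dimension. Behind it lies a non-asymptotic question: \emph{given two states, how far apart are the semigroups that preserve them?} A related problem, in which the channel and the state are both allowed to move, was studied by Salzmann, Bergh and Datta~\cite{SBD}. Here the states are prescribed.

We answer the question for all full-rank states, up to factors that depend neither on the states nor on the dimension. For stochastic matrices, one conditions the two distributions on an arbitrary event and takes the worst $\ell^1$ distance. For channels, the $\ell^1$ distance is replaced by the Hellinger distance between the conditioned spectra, and a second explicit term accounts for the eigenvectors. The estimates are two-sided, so they yield necessary and sufficient conditions for convergence as well as its rate. In particular, for Gibbs states the classical semigroup is at distance exactly $2\min\{1,\Lambda(\beta)\}$ from its zero-temperature limit, where
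\begin{equation}\label{eq:Lambda}
\Lambda(\beta)=\max_i\sum_{j:\,E_j>E_i}e^{-\beta(E_j-E_i)}.
\end{equation}
The quantum semigroup is at a distance of order $\min\{1,\Lambda(\beta)\}^{1/2}$ from its own limit.

\subsection{Outline of the paper}
Section~\ref{sec:prelim} fixes the norms and recalls the multiscale profiles of~\cite{CCGL}. The theorems are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Stochastic matrices}
Let $\Delta^\circ$ be the set of strictly positive probability vectors in $\mathbb R^n$, written as rows. For $q\in\Delta^\circ$ and $C\subseteq\{1,\dots,n\}$ we put $q(C)=\sum_{i\in C}q_i$. If $C\neq\emptyset$, the conditional distribution is $q_C=(q_i/q(C))_{i\in C}$. Stochastic means row-stochastic, and $\cS^q=\{P\text{ stochastic}:qP=q\}$. Distances between stochastic matrices are taken in the norm
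\[
\|P\|_{\max}=\max_i\sum_j|P_{ij}|.
\]

\subsection{Quantum channels}
We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms of complex $n\times n$ matrices. On vectors, $\|\cdot\|$ is the Euclidean norm, and inner products are linear in the second argument. A \emph{channel} is a completely positive trace-preserving map, and $\cQ^\rho$ is the set of channels $\Phi$ with $\Phi(\rho)=\rho$. Distances between channels are taken in the diamond norm
\[
\|\Xi\|_\diamond=\max_{\|Z\|_1\le1}\|(\Xi\otimes\mathrm{id}_n)(Z)\|_1,
\]
which reduces to $\|\cdot\|_{\max}$ for classical maps.

For a finite tuple $K=(K_\alpha)$ of matrices and a full-rank state $\rho$, set $\Phi_K(X)=\sum_\alpha K_\alpha XK_\alpha^*$ and
\[
\|K\|_c=\Big\|\sum_\alpha K_\alpha^*K_\alpha\Big\|^{1/2},\qquad
\|K\|_r=\Big\|\sum_\alpha K_\alpha K_\alpha^*\Big\|^{1/2},\qquad
\|K\|_\rho=\|\rho^{-1/2}K\rho^{1/2}\|_r .
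\]
Operations on tuples act on each member. The first two norms are the operator norms of $K$ arranged as a column and as a row. Hence both satisfy $\|AKB\|\le\|A\|\|K\|\|B\|$, and both dominate $\|\sum_\alpha c_\alpha K_\alpha\|$ when $\sum_\alpha|c_\alpha|^2\le1$.

We call $K$ \emph{$\rho$-admissible} if $\|K\|_c\le1$ and $\|K\|_\rho\le1$. This says that $\Phi_K$ does not increase the trace and that $\Phi_K(\rho)\le\rho$. The Kraus operators of any element of $\cQ^\rho$ form a $\rho$-admissible tuple.

\subsection{Hausdorff distance and multiscale profiles}
The Hausdorff distance between nonempty compact sets is denoted by $d_H$. For sets of stochastic matrices or of channels it is complete and at most $2$. Convergence in $d_H$ is the same as Kuratowski convergence: $A_\beta\to A$ if and only if every cluster point of elements of $A_\beta$ lies in $A$, and every point of $A$ is a limit of elements of $A_\beta$.

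The following notions are from~\cite{CCGL}. Let $\mu=(m_1,\dots,m_k)$ be positive integers with sum $n$. A family $q(\beta)\in\Delta^\circ$ has a \emph{multiscale decomposition of type $\mu$} if its consecutive blocks $q^a(\beta)$, of lengths $m_a$ and total masses $t_a(\beta)$, satisfy
\[
t_a(\beta)/t_{a+1}(\beta)\to0,\qquad q^a(\beta)/t_a(\beta)\to q^a\qquad(\beta\to\infty),
\]
with every $q^a$ strictly positive. The tuple $(q^1,\dots,q^k)$ is the \emph{multiscale profile}. The limit in~\eqref{eq:source} is the set of stochastic matrices whose blocks satisfy $P^{ab}=0$ for $b<a$ and $q^aP^{aa}\le q^a$ for all $a$. It is denoted by $\cT_\mu$ when all the $q^a$ are uniform.

\section{Results}\label{sec:results}

Theorems~\ref{thm:classical} and~\ref{thm:quantum} are the distance estimates. Theorem~\ref{thm:limits} derives from them the classification of convergent families, and Theorem~\ref{thm:Gibbs} gives the rates for Gibbs states. For $p,q\in\Delta^\circ$ we use the two quantities
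\begin{equation}
D_1(p,q)=\max_{C\ne\emptyset}\|p_C-q_C\|_1,\qquad
D_2(p,q)=\max_{C\ne\emptyset}\|\sqrt{p_C}-\sqrt{q_C}\|,
\end{equation}
where square roots are taken componentwise.

\subsection{The distance between stochastic semigroups}

\begin{thm}\label{thm:classical}
For every $n$ and all $p,q\in\Delta^\circ$,
\begin{equation}\label{eq:classical}
D_1(p,q)\le d_H(\cS^p,\cS^q)\le\frac{4D_1(p,q)}{1+D_1(p,q)}.
\end{equation}
Already for $n=2$, the upper bound is attained at every value of $D_1$ in $(0,1)$, and the lower bound cannot be multiplied by a constant larger than $1$.
\end{thm}

\subsection{The distance between quantum semigroups}
For full-rank states $\rho,\tau$ define
\begin{equation}
R_s(\rho)=(I+s\rho^{1/2})^{-1},\qquad
\Theta(\rho,\tau)=\sup_{s>0}\|R_s(\rho)-R_s(\tau)\|.
\end{equation}
The matrix $R_s(\rho)$ is a smoothed projection onto the eigenvalues of $\rho$ below $s^{-2}$. For states with the same spectrum, $\Theta$ therefore measures the misalignment of the spectral subspaces, at all scales at once.

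\begin{thm}\label{thm:quantum}
Let $\sigma$ and $\rho$ be full-rank states on $\mathbb C^n$, with eigenvalues $p_1\le\dots\le p_n$ and $q_1\le\dots\le q_n$ respectively. Choose any orthonormal basis with $\sigma=\sum_jp_j\kb jj$, and put $\tau=\sum_jq_j\kb jj$. Then
\begin{equation}
\frac{1}{2000}\big(D_2(p,q)+\Theta(\rho,\tau)\big)\le d_H(\cQ^\sigma,\cQ^\rho)\le2000\,\big(D_2(p,q)+\Theta(\rho,\tau)\big).
\end{equation}
\end{thm}

We have not tried to optimise the constant. Neither term can be dropped: $D_2$ vanishes for unitarily equivalent states, and $\Theta$ vanishes for two Gibbs states of one Hamiltonian, written in its energy basis.

\subsection{Classification of the limits}

\begin{defn}
Let $\rho(\beta)$ be full-rank states whose nondecreasing eigenvalue vectors have a multiscale decomposition of type $\mu$, with block masses $t_a(\beta)$. For large $\beta$, let $\Pi_a(\beta)$ be the spectral projection of the $a$-th block. We say that $\rho(\beta)$ has the \emph{quantum profile} $(\rho^1,\dots,\rho^k)$ if
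\[
\rho^a(\beta):=\Pi_a(\beta)\rho(\beta)/t_a(\beta)\longrightarrow\rho^a,\qquad a=1,\dots,k.
\]
\end{defn}

In this case $\rho^a$ is a state of rank $m_a$, and $\Pi_a(\beta)$ converges to its support projection $\Pi_a$. Any tuple of states whose supports form an orthogonal decomposition of $\mathbb C^n$ occurs as a quantum profile.

\begin{defn}
The set $\cQ^{\rho^1,\dots,\rho^k}$ consists of the channels $\Phi$ such that
\begin{equation}\label{eq:limitset}
\Pi_b\Phi(\rho^a)\Pi_b=0\quad\text{for }b<a,\qquad\Pi_a\Phi(\rho^a)\Pi_a\le\rho^a\quad\text{for all }a.
\end{equation}
\end{defn}

The first condition says that the Kraus operators are block triangular: $\Pi_bK_\alpha\Pi_a=0$ for $b<a$.

\begin{thm}\label{thm:limits}
Fix $n$ and let $\beta\to\infty$.
\begin{enumerate}
\item For $q(\beta)\in\Delta^\circ$, the semigroups $\cS^{q(\beta)}$ converge if and only if $q(\beta)$ has a multiscale decomposition after a fixed permutation of the coordinates.
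\item For full-rank states $\rho(\beta)$, the semigroups $\cQ^{\rho(\beta)}$ converge if and only if $\rho(\beta)$ has a quantum profile $(\rho^1,\dots,\rho^k)$. The limit is then the semigroup $\cQ^{\rho^1,\dots,\rho^k}$, and different profiles have different limits.
\end{enumerate}
\end{thm}

\begin{rem}
Sufficiency in (1) is the theorem of~\cite{CCGL}. By Theorem~\ref{thm:classical}, the closure of $\{\cS^q:q\in\Delta^\circ\}$ is bi-Lipschitz equivalent to the closure of the set of systems of conditional probabilities $(q_C)_C$. The latter space was studied by Vorob'ev and Faddeev~\cite{VF} and by Morton~\cite{Mor}. Part (2) has an analogue for groups, where limits of maximal compact subgroups give the maximal Satake compactification~\cite{GJT}.
\end{rem}

\subsection{The rate of the zero-temperature limit}
Let $E_1\ge\dots\ge E_n$ be energies whose distinct values have multiplicities $\mu=(m_1,\dots,m_k)$. Let $q(\beta)\in\Delta^\circ$ have components proportional to $e^{-\beta E_i}$, and put $\rho(\beta)=\diag q(\beta)$. This family has the quantum profile $\rho^a=\Pi_a/m_a$, where the $\Pi_a$ project onto the energy eigenspaces. We write $\cQ_\mu$ for the corresponding limit.

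\begin{thm}\label{thm:Gibbs}
For every $n$, all energies and every $\beta\ge0$, let $\lambda=\min\{1,\Lambda(\beta)\}$, with $\Lambda$ as in~\eqref{eq:Lambda}. Then
\begin{equation}
d_H(\cS^{q(\beta)},\cT_\mu)=2\lambda,\qquad
\frac{\sqrt\lambda}{3000}\le d_H(\cQ^{\rho(\beta)},\cQ_\mu)\le3000\sqrt\lambda .
\end{equation}
\end{thm}

The square root comes from interference. A transition to higher energies of probability $\lambda$ has amplitude $\sqrt\lambda$, and a coherent input can detect this amplitude.

\begin{rem}
In~\cite{NG}, low-temperature Gibbs-preserving channels are modelled by the channels that fix the ground state. For nondegenerate energies and $n\ge3$ the limit $\cQ_\mu$ is strictly smaller than this set, since it does not contain the exchange of two excited levels.
\end{rem}

\begin{ex}
Take $N\ge1$ independent two-level systems with unit gap, so that $n=2^N$. The Gibbs vector is within $2Ne^{-\beta}$ of its limit in $\ell^1$, so it freezes at $\beta\approx\log N$. On the other hand,
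\[
\frac{2^N}{N+1}e^{-\beta}\le\binom{N}{\lceil N/2\rceil}e^{-\beta}\le\Lambda(\beta)\le2^Ne^{-\beta}.
\]
Both semigroups therefore approach their limits only at $\beta=N\log2+O(\log N)$.
\end{ex}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
For a stochastic matrix $P$ write $P(i,B)=\sum_{j\in B}P_{ij}$. We first prove that
\begin{equation}\label{eq:flow}
\dist(P,\cS^q)=2\delta,\qquad\text{where}\quad
\delta=\max_{A\ne\emptyset,\;B}\frac{\sum_{i\in A}q_iP(i,B)-q(B)}{q(A)}\in[0,1].
\end{equation}
If $Q\in\cS^q$, then $q(B)\ge\sum_{i\in A}q_iQ(i,B)$ and $P(i,B)-Q(i,B)\le\frac12\|P-Q\|_{\max}$. This gives $\dist(P,\cS^q)\ge2\delta$.

For the converse we use the max-flow min-cut theorem~\cite{FF}. Join a source to each row $i$ with capacity $(1-\delta)q_i$, row $i$ to column $j$ with capacity $q_iP_{ij}$, and column $j$ to a sink with capacity $q_j$. The cut with rows $A$ and columns $B$ on the source side has capacity
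\[
(1-\delta)(1-q(A))+q(A)-\sum_{i\in A}q_iP(i,B)+q(B)\ge1-\delta.
\]
Hence some flow saturates all edges leaving the source. Write its value on the edge $(i,j)$ as $q_iQ'_{ij}$. Then $0\le Q'\le P$ entrywise, all rows of $Q'$ sum to $1-\delta$, and $qQ'\le q$. Adding the vector $q-qQ'$, of mass $\delta$, to every row of $Q'$ gives an element of $\cS^q$ within $2\delta$ of $P$. This proves~\eqref{eq:flow}.

Put $D=D_1(p,q)$. Given $C$, let $P\in\cS^p$ have row $i$ equal to $p_C$ for $i\in C$, and agree with the identity in the other rows. Taking $A=C$ and $B=\{j\in C:(p_C)_j>(q_C)_j\}$ in~\eqref{eq:flow} gives $\dist(P,\cS^q)\ge\|p_C-q_C\|_1$. This is the lower bound.

Now let $P\in\cS^p$ be arbitrary, let $A,B$ attain the maximum in~\eqref{eq:flow}, and put $C=A\cup B$. The function $f_i=1_A(i)P(i,B)-1_B(i)$ is supported on $C$, and satisfies $|f_i|\le1$ and $\sum_ip_if_i\le0$. Therefore
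\[
\delta q(A)=\sum_iq_if_i\le q(C)\sum_{i\in C}(q_C-p_C)_if_i\le q(C)D.
\]
The definition of $\delta$ also gives $q(B)\le(1-\delta)q(A)$, so $q(C)\le(2-\delta)q(A)$. Thus $\delta\le(2-\delta)D$, that is, $2\delta\le4D/(1+D)$. Exchanging $p$ and $q$ completes the proof of~\eqref{eq:classical}.

For $p=(\frac12,\frac12)$ and $q=(\frac{1+t}2,\frac{1-t}2)$ we have $D=t$. By~\eqref{eq:flow} with $A=\{1\}$ and $B=\{2\}$, the transposition is at distance at least $4t/(1+t)$ from $\cS^q$, so the upper bound is attained. Optimality of the lower bound is checked at the end of the proof of Theorem~\ref{thm:Gibbs}.
\end{proof}

From now on all states other than the profile states $\rho^a$ and the auxiliary state $\omega$ below have full rank, and we abbreviate $d(\sigma,\rho)=d_H(\cQ^\sigma,\cQ^\rho)$. Theorem~\ref{thm:quantum} rests on five lemmas. The first combines two standard devices: the completion of subpreserving maps (compare~\cite{Ren}) and the elementary half of the continuity theorem for dilations~\cite{KSW}.

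\begin{lem}\label{lem:complete}
\leavevmode
\begin{enumerate}
\item Let $K$ be $\rho$-admissible and $F=I-\sum_\alpha K_\alpha^*K_\alpha$. There is a state $\omega$ such that the map $X\mapsto\Phi_K(X)+\tr(FX)\omega$ belongs to $\cQ^\rho$. We call this map the completion of $K$.
\item If $\Phi_K$ is a channel, $\|L-K\|_c\le\eps$ and $\|L\|_\rho\le1+\eps$, then $\dist(\Phi_K,\cQ^\rho)\le8\eps$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The matrix $\rho-\Phi_K(\rho)$ is positive semidefinite with trace $\tr(F\rho)$. Let $\omega$ be its normalisation, or any state if it is zero.

(2) The tuple $L'=L/(1+\eps)$ is $\rho$-admissible and $\|K-L'\|_c\le2\eps$. Let $V,W$ be the columns formed by $K,L'$. They are contractions, and $\Phi_K(X)$, $\Phi_{L'}(X)$ are partial traces of $VXV^*$, $WXW^*$. Hence $\|\Phi_K-\Phi_{L'}\|_\diamond\le2\|V-W\|\le4\eps$. Completing $L'$ adds a map of diamond norm $\|F\|=\|V^*V-W^*W\|\le4\eps$.
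\end{proof}

\begin{lem}\label{lem:commuting}
Let $p,q\in\Delta^\circ$ be nondecreasing, $\sigma=\diag p$ and $\tau=\diag q$. Then
\[
\tfrac13D_2(p,q)\le d(\sigma,\tau)\le1264\,D_2(p,q).
\]
\end{lem}

\begin{proof}
Put $\gamma_{ji}=\sqrt{p_j/p_i}-\sqrt{q_j/q_i}$. Given a set $C$ and an index $i\in C$, we use the vectors
\[
X=\big(\sqrt{p_j/p_i}\big)_{j\in C},\quad Y=\big(\sqrt{q_j/q_i}\big)_{j\in C},\quad
x=\frac X{\|X\|}=\sqrt{p_C},\quad y=\frac Y{\|Y\|}=\sqrt{q_C}.
\]

\emph{Lower bound.} Let $d=d(\sigma,\tau)$. We claim that
\begin{equation}\label{eq:test}
\sum_{j\in B}(\gamma_{ji})_+^2\le d^2\qquad\text{whenever }i\notin B\text{ and }p(B)\le p_i,
\end{equation}
where $u_+=\max\{u,0\}$. The operators $K_j=\kb ij+\sqrt{p_j/p_i}\,\kb ji$, $j\in B$, satisfy
\[
K_j^*K_j=\kb jj+\frac{p_j}{p_i}\kb ii,\qquad K_j\sigma K_j^*=p_j\big(\kb ii+\kb jj\big).
\]
So they form a $\sigma$-admissible tuple, with $F|j\rangle=0$ for $j\in B$. Its completion $\Phi$ has $\langle j|\Phi(\kb ij)|i\rangle=\sqrt{p_j/p_i}$ for $j\in B$. Choose $\Psi\in\cQ^\tau$ with $\|\Phi-\Psi\|_\diamond\le d$. Since $q_i\Psi(\kb ii)\le\tau$, the Cauchy--Schwarz inequality over the Kraus operators of $\Psi$ gives
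\[
|\langle j|\Psi(\kb ij)|i\rangle|^2\le\langle j|\Psi(\kb ii)|j\rangle\,\langle i|\Psi(\kb jj)|i\rangle\le q_j/q_i .
\]
Hence $z_j=\langle j|(\Phi-\Psi)(\kb ij)|i\rangle$ satisfies $|z_j|\ge(\gamma_{ji})_+$. For a unit vector $(c_j)_{j\in B}$, put
\[
Z=\sum_{j\in B}c_j\kb ij\otimes\kb ij,\qquad M=\sum_{j\in B}\kb ij\otimes\kb ji.
\]
Then $\|Z\|_1=\|M\|=1$, so $|\sum_jc_jz_j|=|\tr[M((\Phi-\Psi)\otimes\mathrm{id})(Z)]|\le d$. This proves~\eqref{eq:test}.

Now fix $C$ and take $i=\max C$. Partition $C\setminus\{i\}$ into as few sets $B$ with $p(B)\le p_i$ as possible. At most one of them has mass at most $p_i/2$, so their number is at most $2p(C)/p_i=2\|X\|^2$. By~\eqref{eq:test}, $\|(X-Y)_+\|^2\le2d^2\|X\|^2$. The same holds with $p$ and $q$ exchanged, and therefore $\|X-Y\|^2\le2d^2(\|X\|+\|Y\|)^2$. On the other hand, $\|x-y\|\le2$ gives
\[
\|X-Y\|^2=(\|X\|-\|Y\|)^2+\|X\|\|Y\|\|x-y\|^2\ge\tfrac14(\|X\|+\|Y\|)^2\|x-y\|^2.
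\]
Thus $\|x-y\|\le2\sqrt2\,d\le3d$.

\emph{Upper bound.} Let $\eps=D_2(p,q)$. We may assume $0<\eps\le1/50$. Put $\eta=10\eps$, $w_i=\sqrt{q_i/p_i}$ and $\nu_i=\lfloor\eta^{-1}\log w_i\rfloor$, and define
\[
J_i=\{j:\ p_j\le p_i,\ |\nu_j-\nu_i|\ge2\}.
\]
For $j\in J_i$ we have $|1-w_j/w_i|\ge1-e^{-\eta}\ge9\eps$, and so $\gamma_{ji}^2\ge81\eps^2p_j/p_i$. We claim that
\begin{equation}\label{eq:far}
\sum_{j\in J_i}\gamma_{ji}^2\le64\eps^2\qquad\text{for every }i.
\end{equation}
Let $B\subseteq J_i$ have $p(B)\le2p_i$, and take $C=B\cup\{i\}$. Then $x_i\ge1/\sqrt3$ and $y_i\ge x_i-\eps\ge1/2$, whence
\[
\Big(\sum_{j\in B}\gamma_{ji}^2\Big)^{1/2}=\|X-Y\|=\frac{\|(y_i-x_i)x+x_i(x-y)\|}{x_iy_i}\le8\eps .
\]
In particular $p(B)\le\frac{64}{81}p_i$. So no subset of $J_i$ has mass in $[p_i,2p_i]$. Each element of $J_i$ has mass at most $p_i$, and therefore $p(J_i)<p_i$. We may thus take $B=J_i$, which gives~\eqref{eq:far}.

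We also need two bounds for the entrywise product of a matrix $G$ with a tuple $T$:
\begin{equation}\label{eq:mixed}
\|G\circ T\|_c^2\le\|T\|_r^2\max_i\sum_j|G_{ji}|^2,\qquad
\|G\circ T\|_r^2\le\|T\|_c^2\max_j\sum_i|G_{ji}|^2.
\end{equation}
The first follows from $\sum_{\alpha,i}|(T_\alpha)_{ji}|^2\le\|T\|_r^2$ and
\[
\sum_{\alpha,j}\Big|\sum_iG_{ji}(T_\alpha)_{ji}\xi_i\Big|^2\le\sum_j\Big(\sum_i|G_{ji}\xi_i|^2\Big)\Big(\sum_{\alpha,i}|(T_\alpha)_{ji}|^2\Big),\qquad\xi\in\mathbb C^n.
\]
The second is the first applied to the adjoints.

Let $\Phi_K\in\cQ^\sigma$ and $T=\sigma^{-1/2}K\sigma^{1/2}$, so that $\|K\|_c=\|T\|_r=1$. Suppressing the index $\alpha$, define
\[
L_{ji}=\begin{cases}(w_j/w_i)K_{ji},&j\in J_i,\\K_{ji},&j\notin J_i.\end{cases}
\]
For $j\in J_i$ we have $(K-L)_{ji}=\gamma_{ji}T_{ji}$. Hence $\|K-L\|_c\le8\eps$ by~\eqref{eq:far} and~\eqref{eq:mixed}. To estimate $\|L\|_\tau$, put $T'=\tau^{-1/2}L\tau^{1/2}$ and split the entries $(j,i)$ of $T'-T$ into three classes.
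\begin{itemize}
\item If $|\nu_i-\nu_j|\ge2$ and $p_j\le p_i$, then $T'_{ji}=T_{ji}$.
\item If $|\nu_i-\nu_j|\ge2$ and $p_j>p_i$, then $i\in J_j$ and $(T'-T)_{ji}=-\gamma_{ij}K_{ji}$. By~\eqref{eq:far} and~\eqref{eq:mixed}, these entries contribute at most $8\eps$ in the norm $\|\cdot\|_r$.
\item If $\nu_i-\nu_j=h\in\{-1,0,1\}$, then $T'_{ji}=(w_i/w_j)T_{ji}$. Let $T^{(h)}$ be the part of $T$ on these entries. It is the average over $|z|=1$ of $z^{-h}U_z^*TU_z$, where $U_z=\diag(z^{\nu_j})$, so $\|T^{(h)}\|_r\le1$. The corresponding part of $T'$ is $e^{\eta h}V^{-1}T^{(h)}V$, where $V=\diag(w_je^{-\eta\nu_j})$. Since $\|V-I\|\le e^\eta-1$ and $\|e^{\eta h}V^{-1}-I\|\le e^{2\eta}-1$, each of the three values of $h$ contributes at most $e^{3\eta}-1\le50\eps$.
\end{itemize}
Altogether $\|L\|_\tau=\|T'\|_r\le1+158\eps$. Lemma~\ref{lem:complete} gives $\dist(\Phi_K,\cQ^\tau)\le1264\eps$, and the roles of $\sigma$ and $\tau$ are symmetric.
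\end{proof}

To move eigenvectors without a loss depending on $n$, we use the fact that a form bounded by a sum of two products of Hilbert norms splits into two forms, each bounded by one of the products. This fact is known; see~\cite{ElM}, where it is also shown to fail for three products. We include a proof of the case needed here.

\begin{lem}\label{lem:twoterm}
Suppose that $|\langle x,y\rangle|\le\eps\|x\|\|y\|+\|\rho^{1/2}x\|\|\tau^{-1/2}y\|$ for all $x,y\in\mathbb C^n$. Then there is a matrix $g$ with $\|g-I\|\le\eps$ and $\|\rho^{-1/2}g\tau^{1/2}\|\le1$.
\end{lem}

\begin{proof}
We must show that $I$ belongs to the compact convex set $\{A+\rho^{1/2}W\tau^{-1/2}:\|A\|\le\eps,\ \|W\|\le1\}$. By the separation theorem, it suffices to prove
\begin{equation}\label{eq:dual}
|\tr Z|\le\eps\|Z\|_1+\|\tau^{-1/2}Z\rho^{1/2}\|_1
\end{equation}
for all $Z$. By continuity we may take $Z$ invertible. Singular value decompositions give factorisations $Z=YX^*=Y'X'^*$ into invertible matrices, with
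\[
\|Z\|_1=\|X\|_2\|Y\|_2,\qquad\|\tau^{-1/2}Z\rho^{1/2}\|_1=\|\rho^{1/2}X'\|_2\|\tau^{-1/2}Y'\|_2.
\]
Write $Y^{-1}Y'=USV$ with $U,V$ unitary and $S=\diag(s_l)>0$. Then $Y'=YUSV$ and $X'=XUS^{-1}V$. Let $x_l,y_l$ be the columns of $XU,YU$, so that $\tr Z=\sum_l\langle x_l,y_l\rangle$. By the Cauchy--Schwarz inequality, $\sum_l\|x_l\|\|y_l\|\le\|Z\|_1$ and
\[
\sum_l\|\rho^{1/2}x_l\|\|\tau^{-1/2}y_l\|=\sum_l\|s_l^{-1}\rho^{1/2}x_l\|\|s_l\tau^{-1/2}y_l\|\le\|\rho^{1/2}X'\|_2\|\tau^{-1/2}Y'\|_2.
\]
Summing the hypothesis over the pairs $(x_l,y_l)$ gives~\eqref{eq:dual}.
\end{proof}

\begin{lem}\label{lem:rotate}
For all full-rank states $\rho,\tau$ we have $d(\rho,\tau)\le96\,\Theta(\rho,\tau)$.
\end{lem}

\begin{proof}
Put $\eps=4\Theta(\rho,\tau)$. We may assume $\eps\le1$. We check the hypothesis of Lemma~\ref{lem:twoterm} for unit vectors $x,y$. Let $s=\|\tau^{-1/2}y\|$, $A=s\rho^{1/2}$, $B=s\tau^{1/2}$ and $z=B^{-1}y$. Then $\|z\|=1$ and $\|Ax\|=\|\rho^{1/2}x\|\|\tau^{-1/2}y\|$. There is nothing to prove if $\|Ax\|\ge1$. Otherwise, the identity
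\[
A-B=(I+A)\big(R_s(\tau)-R_s(\rho)\big)(I+B)
\]
gives
\[
|\langle Ax,z\rangle-\langle x,y\rangle|\le\Theta(\rho,\tau)\,\|x+Ax\|\,\|z+y\|\le\eps,
\]
and so $|\langle x,y\rangle|\le\eps+\|Ax\|$, as required.

Applying Lemma~\ref{lem:twoterm} to $(\rho,\tau)$ and to $(\tau,\rho)$, we obtain $g_1,g_2$ within $\eps$ of $I$ such that $\rho^{-1/2}g_1\tau^{1/2}$ and $\tau^{-1/2}g_2\rho^{1/2}$ are contractions. For $\Phi_K\in\cQ^\tau$, the tuple $L=g_1Kg_2$ satisfies $\|L\|_\rho\le\|K\|_\tau=1$ and $\|L-K\|_c\le2\eps+\eps^2\le3\eps$. Lemma~\ref{lem:complete} gives $\dist(\Phi_K,\cQ^\rho)\le24\eps$. The other direction is the same.
\end{proof}

The last lemma separates the eigenvectors from the eigenvalues. It bounds $\Theta(\rho,\tau)$ by the distance from $\cQ^\rho$ to $\cQ^\sigma$, with no prior comparison between the spectra of $\sigma$ and $\rho$.

\begin{lem}\label{lem:align}
In the setting of Theorem~\ref{thm:quantum}, $\Theta(\rho,\tau)\le6\,d(\sigma,\rho)$.
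\end{lem}

\begin{proof}
Fix $s>0$, and put $R=R_s(\rho)$ and $d=d(\sigma,\rho)$. We claim that a single matrix $K$ with $\|K\|=1$ and $K\sigma K^*\le\sigma$ satisfies
\begin{equation}\label{eq:almost}
K^*RK\le R+2d\,I.
\end{equation}
Choose a unit vector $\psi$ with $K^*K\psi=\psi$, and let $\phi=K\psi$. Let $\Phi\in\cQ^\sigma$ be the completion of $K$. Since $F\psi=0$, we have $\Phi(\kb\xi\psi)\phi=K\xi$ for all $\xi$. Choose $\Phi_L\in\cQ^\rho$ within $d$ of $\Phi$, and define $K'\xi=\Phi_L(\kb\xi\psi)\phi$. Then $\|K-K'\|\le d$. Moreover,
\[
K'=\sum_\alpha c_\alpha L_\alpha,\qquad c_\alpha=\langle L_\alpha\psi,\phi\rangle,\qquad\sum_\alpha|c_\alpha|^2\le1,
\]
so both $K'$ and $\rho^{-1/2}K'\rho^{1/2}$ are contractions. By the three lines theorem applied to $z\mapsto\rho^{-z/2}K'\rho^{z/2}$, so is $\rho^{-1/4}K'\rho^{1/4}$. Thus $K'\rho^{1/2}K'^*\le\rho^{1/2}$, and hence $K'R^{-1}K'^*\le R^{-1}$. This says that $R^{1/2}K'R^{-1/2}$ is a contraction, which is equivalent to $K'^*RK'\le R$. Finally $\|K^*RK-K'^*RK'\|\le2d$, and~\eqref{eq:almost} follows.

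Work in the basis $(|j\rangle)$ and put $r_j=\langle j|R|j\rangle$. Applying~\eqref{eq:almost} to a diagonal unitary $U$ and to $U^*$ gives $\|U^*RU-R\|\le2d$. Averaging over $U$, we get
\begin{equation}\label{eq:diag}
\|R-\diag(r_j)\|\le2d.
\end{equation}
For $j\le l$ we may also take $K=\kb lj$ in~\eqref{eq:almost}, because $p_j\le p_l$. The $(j,j)$ entry gives $r_l\le r_j+2d$. So $r_1,\dots,r_j$ are all at least $r_j-2d$, and $r_j,\dots,r_n$ are all at most $r_j+2d$. The nonincreasing rearrangement $r^\downarrow$ therefore satisfies $|r_j-r_j^\downarrow|\le2d$.

The eigenvalues of $R$, in nonincreasing order, are $(1+s\sqrt{q_j})^{-1}$. By~\eqref{eq:diag} and Weyl's perturbation inequality, they differ from $r_j^\downarrow$ by at most $2d$. They are also the entries of the diagonal matrix $R_s(\tau)$. Adding the three errors gives $\|R-R_s(\tau)\|\le6d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
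Let $d=d(\sigma,\rho)$. By Lemmas~\ref{lem:commuting} and~\ref{lem:rotate},
\[
d\le d(\sigma,\tau)+d(\tau,\rho)\le1264\,D_2(p,q)+96\,\Theta(\rho,\tau).
\]
Conversely, Lemma~\ref{lem:align} gives $\Theta(\rho,\tau)\le6d$. Lemma~\ref{lem:rotate} then gives $d(\rho,\tau)\le576d$, so $d(\sigma,\tau)\le577d$. By Lemma~\ref{lem:commuting}, $D_2(p,q)\le1731d$. Hence $D_2(p,q)+\Theta(\rho,\tau)\le1737d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
(1) By Theorem~\ref{thm:classical} and the Cauchy criterion, $\cS^{q(\beta)}$ converges if and only if every $q(\beta)_C$ converges. This holds if and only if every ratio $q_i(\beta)/q_j(\beta)$ converges in $[0,\infty]$. In that case the relation $\lim q_i/q_j<\infty$ is a total preorder, and its classes, listed in increasing order, are the blocks of a multiscale decomposition. Conversely, a multiscale decomposition makes all ratios converge.

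(2) \emph{A profile implies convergence.} Let $U(\beta)$ be the unitary factor in the polar decomposition of $\sum_a\Pi_a(\beta)\Pi_a$. Then $U(\beta)\to I$, and $U(\beta)\Pi_aU(\beta)^*=\Pi_a(\beta)$ for large $\beta$. Conjugating the input and output of a channel by $U(\beta)$ moves it by at most $4\|U(\beta)-I\|$. We may therefore assume that $\Pi_a(\beta)=\Pi_a$.

Every $\Phi\in\cQ^{\rho(\beta)}$ satisfies
\[
\Pi_b\Phi(\rho^a(\beta))\Pi_b\le\frac{t_b(\beta)}{t_a(\beta)}\rho^b(\beta),
\]
so every cluster point satisfies~\eqref{eq:limitset}. Conversely, let $\Phi_K$ satisfy~\eqref{eq:limitset}. With inverses taken on supports, the $(b,a)$ block of $\rho(\beta)^{-1/2}K\rho(\beta)^{1/2}$ is
\[
\sqrt{t_a(\beta)/t_b(\beta)}\;\rho^b(\beta)^{-1/2}\,\Pi_bK\Pi_a\,\rho^a(\beta)^{1/2}.
\]
It is zero for $b<a$, tends to zero for $b>a$, and converges for $b=a$. The limit is a block-diagonal tuple, and its norm $\|\cdot\|_r$ is at most $1$ by the second condition in~\eqref{eq:limitset}. Lemma~\ref{lem:complete} with $L=K$ gives $\dist(\Phi_K,\cQ^{\rho(\beta)})\to0$. Hence $\cQ^{\rho(\beta)}\to\cQ^{\rho^1,\dots,\rho^k}$. The limit is a semigroup because composition is continuous.

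\emph{The limit determines the profile.} Let the sequences $\rho_\ell$ and $\sigma_\ell$ have quantum profiles with the same limiting semigroup. Define $p_\ell,q_\ell,\tau_\ell$ as in Theorem~\ref{thm:quantum}. That theorem gives $D_2(p_\ell,q_\ell)\to0$ and $\Theta(\rho_\ell,\tau_\ell)\to0$. Taking two-element sets $C$, we see that $p_\ell$ and $q_\ell$ have the same limiting ratios, and thus the same type and multiscale profile. Consequently $\tau_\ell$ has the quantum profile of $\sigma_\ell$, while its block masses $t_a$ are those of $\rho_\ell$. Along $s=t_a^{-1/2}$,
\[
R_s(\rho_\ell)\longrightarrow\sum_{b<a}\Pi_b+\Pi_a\big(I+(\rho^a)^{1/2}\big)^{-1}\Pi_a.
\]
This matrix determines $\Pi_a$, as its spectral projection for $(0,1)$, and then it determines $\rho^a$. Since $R_s(\tau_\ell)$ has the same limit, the two profiles coincide.

\emph{Convergence implies a profile.} Every sequence $\beta_\ell\to\infty$ has a subsequence along which an ordered eigenbasis of $\rho(\beta_\ell)$ and all the ratios $q_j(\beta_\ell)/q_{j+1}(\beta_\ell)\in(0,1]$ converge. Cutting the spectrum where these ratios tend to zero gives a quantum profile along the subsequence. If $\cQ^{\rho(\beta)}$ converges, the two previous steps show that all profiles obtained in this way are equal. Each ratio thus has a single cluster point, and so does each $\rho^a(\beta)$. The whole family therefore has this profile.
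\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Gibbs}]
Write $q=q(\beta)$, $\Lambda=\Lambda(\beta)$ and $B_i=\{j:E_j>E_i\}$, so that $\Lambda=\max_iq(B_i)/q_i$. If all energies are equal, all the quantities in the statement vanish. Assume therefore that $\Lambda>0$.

Let $P\in\cS^q$. Since $P_{ij}\le q_j/q_i$, we have $u_i:=P(i,B_i)\le\lambda$. The diagonal blocks of $P$ have column sums at most $1$, because $q$ is constant on blocks. Delete all entries below the diagonal blocks. For each row $i$ outside the last block, add $u_i$ to the entry in column $n$. The last diagonal block has row deficits $u_i$ and column deficits $v_j$ with a common total $t$; if $t>0$, add $u_iv_j/t$ to its entries. The resulting matrix lies in $\cT_\mu$ and is within $2\lambda$ of $P$.

Now let $P\in\cT_\mu$. Then $(qP)_j\le q_j+q(B_j)\le(1+\Lambda)q_j$. Completing $Q'=P/(1+\Lambda)$ as in the proof of~\eqref{eq:flow} gives $\dist(P,\cS^q)\le2\Lambda/(1+\Lambda)\le2\lambda$.

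For the lower bound, choose $i$ with $q(B_i)=\Lambda q_i$. For $j\in B_i$ put $P_{ji}=\lambda/\Lambda$ and $P_{ij}=\lambda q_j/(\Lambda q_i)$, and place the remaining mass of every row on the diagonal. This matrix satisfies detailed balance with respect to $q$, so it lies in $\cS^q$. It has $P(i,B_i)=\lambda$, whereas this quantity vanishes on $\cT_\mu$. Hence $d_H(\cS^q,\cT_\mu)=2\lambda$.

We turn to channels. As $\beta'\to\infty$, the vector $q(\beta')_C$ tends to the uniform distribution on the set $C_0$ of indices of lowest energy in $C$. The mass that $q_C$ gives to $C\setminus C_0$ is at most $m:=\Lambda/(1+\Lambda)$, with equality for $C=\{i\}\cup B_i$. Since $q_C$ is constant on $C_0$, it follows that
\begin{equation}\label{eq:Dlimits}
D_1(q(\beta'),q)\to2m,\qquad D_2(q(\beta'),q)^2\to2-2\sqrt{1-m}\in[m,2m]\subseteq[\lambda/2,2\lambda].
\end{equation}
Apply Theorem~\ref{thm:quantum} with $\sigma=\rho(\beta')$ and $\tau=\rho=\rho(\beta)$, and let $\beta'\to\infty$ using Theorem~\ref{thm:limits}. As $2000\sqrt2<3000$, this gives the stated bounds.

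Finally, for $\Lambda\le1$, the convergence~\eqref{eq:source} and the first limit in~\eqref{eq:Dlimits} show that
\[
\frac{d_H(\cS^{q(\beta')},\cS^q)}{D_1(q(\beta'),q)}\longrightarrow1+\Lambda\qquad(\beta'\to\infty).
\]
The right-hand side tends to $1$ as $\beta\to\infty$. This proves the optimality of the lower bound in Theorem~\ref{thm:classical}.
\end{proof}

\begin{thebibliography}{CCGL26}

\bibitem[CCGL26]{CCGL} F.~D. Cunden, J.~Czartowski, G.~Gramegna and M.~Ligab\`o, \emph{Limits of stochastic semigroups and block-triangular majorisation}, arXiv:2609.04057 (2026).

\bibitem[ElM14]{ElM} M.~ElMursi, \emph{Decomposition of bilinear forms as sum of bounded forms}, arXiv:1411.0504 (2014).

\bibitem[FF56]{FF} L.~R. Ford and D.~R. Fulkerson, \emph{Maximal flow through a network}, Canad. J. Math. \textbf{8} (1956), 399--404.

\bibitem[FOR15]{FOR} P.~Faist, J.~Oppenheim and R.~Renner, \emph{Gibbs-preserving maps outperform thermal operations in the quantum regime}, New J. Phys. \textbf{17} (2015), 043003.

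\bibitem[GJT98]{GJT} Y.~Guivarc'h, L.~Ji and J.~C. Taylor, \emph{Compactifications of Symmetric Spaces}, Progress in Mathematics 156, Birkh\"auser, 1998.

\bibitem[HO13]{HO} M.~Horodecki and J.~Oppenheim, \emph{Fundamental limitations for quantum and nanoscale thermodynamics}, Nat. Commun. \textbf{4} (2013), 2059.

\bibitem[KSW08]{KSW} D.~Kretschmann, D.~Schlingemann and R.~F. Werner, \emph{A continuity theorem for Stinespring's dilation}, J. Funct. Anal. \textbf{255} (2008), 1889--1904.

\bibitem[Mor13]{Mor} J.~Morton, \emph{Relations among conditional probabilities}, J. Symbolic Comput. \textbf{50} (2013), 478--492.

\bibitem[NG15]{NG} V.~Narasimhachar and G.~Gour, \emph{Low-temperature thermodynamics with quantum coherence}, Nat. Commun. \textbf{6} (2015), 7689.

\bibitem[Ren16]{Ren} J.~M. Renes, \emph{Relative submajorization and its use in quantum resource theories}, J. Math. Phys. \textbf{57} (2016), 122202.

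\bibitem[SBD24]{SBD} R.~Salzmann, B.~Bergh and N.~Datta, \emph{Robustness of fixed points of quantum channels and application to approximate quantum Markov chains}, arXiv:2405.01532 (2024).

\bibitem[vED22]{vED} F.~vom Ende and G.~Dirr, \emph{The $d$-majorization polytope}, Linear Algebra Appl. \textbf{649} (2022), 152--185.

\bibitem[VF61]{VF} N.~N. Vorob'ev and D.~K. Faddeev, \emph{Continuation of conditional probabilities}, Theory Probab. Appl. \textbf{6} (1961), 105--107.

\end{thebibliography}

\end{document}
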